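# A sharp Banach space lower bound for randomized Newton-type methods that are not given the approximating operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros's criteria for Newton-like methods let the derivative differ from an operator $A$ by a relative error $v<1$, and ask no continuity of the derivative. We study what can be guaranteed when $A$ exists but is not supplied. We construct a separable Banach space in which no method, even a randomized one with access to derivatives, can guarantee a convergence factor below an explicit number $\kappa(v)$. As $v\to1$ we have $1-\kappa(v)\sim 8\exp(-\pi^2/(2\sqrt{1-v^2}))$. Every larger factor is attained, locally and asymptotically, in every Banach space. The exponential cost depends on the geometry of the space: in a separable uniformly convex space, a randomized method started near the solution has expected cost per digit polynomial in $1/(1-v)$.

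2020 *Mathematics Subject Classification*: 65J15, 65Y20, 47J25, 46B20.

*Key words and phrases*: Banach space, Newton-like method, randomized method, lower bound, convergence factor, tree space.

## 1. Introduction

The subject of this note is the equation

$$F(x)=0,\tag{1}$$

where $F$ is a Fréchet-differentiable map from a convex subset $D$ of a real Banach space $X$ into a Banach space $Y$. We seek a solution $x^*$ interior to $D$. Argyros [1] proved semilocal and local convergence theorems for the iteration

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\quad(n\ge0).\tag{2}$$

His local hypotheses are

$$\|A(x^*)^{-1}[F'(y)-A(x)]\|\le\alpha(\|y-x\|)+\alpha_1(\|x-x^*\|)+\alpha_0,\tag{3}$$

$$\|A(x^*)^{-1}[A(x)-A(x^*)]\|\le\beta(\|x-x^*\|)+\beta_0\tag{4}$$

for $x,y\in D$, where $\alpha,\alpha_1,\beta$ are increasing and tend to $0$ at $0$, and $\alpha_0+\beta_0<1$. His error bounds have the limiting ratio $\alpha_0/(1-\beta_0)$.

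Unlike the conditions of Yamamoto [14], these control $F'$ only through $A$, so that $F'$ may be discontinuous. Setting $x=x^*$ and $A_*=A(x^*)$ in (3) gives

$$\|A_*^{-1}F'(y)-I\|\le v\quad\text{for all }y\in\bar U(x^*,R)\subseteq D,\tag{5}$$

where $\bar U$ denotes the closed ball and $v=\alpha(R)+\alpha_0$.

Two improvements suggest themselves. One is to require only that a suitable $A$ exist, without having to supply it. The other is to remove the restriction $\alpha_0+\beta_0<1$. We allow the iteration to be replaced by any other method.

For the first question we find the exact answer: over all Banach spaces, the infimum of the asymptotic factors that can be guaranteed is $\kappa(\alpha_0)$ (Theorems 1 and 2). The main result is the lower bound. It holds for randomized methods that know the norm and inspect $F$ and $F'$ on a whole compact set at each step. No such exponential bound holds in a separable uniformly convex space (Theorem 3).

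For the second question, $\alpha_0<1$ suffices. If $\beta_0\ge\alpha_0$, however, the worst-case cost per digit is exponential in $(1-\alpha_0)^{-1/2}$ even when $A$ can be evaluated. Earlier work is discussed in Remarks 1 and 2.

## 2. Lower bound analysis

A *method* is given the spaces, the constants in the hypotheses and a point $x_0$. At step $n\ge0$ it names an approximation $x_n$ and a non-empty compact set $Z_n\subseteq D$. It then receives $F$ and $F'$ at all points of $Z_n$.

Its choices are arbitrary functions, defined for all possible data, of what it has received so far and of a random seed. We assume only that, for a fixed problem and a continuous $p\colon X\to\mathbb R$, the numbers $p(x_n)$ and $\max_{Z_n}p$ are random variables. Thus finitely many divided differences $\int_0^1F'(x+t(y-x))\,dt$, or exact searches along segments, count as one step.

For $0<v<1$ let $\phi$ be the conformal map of the unit disc onto the ellipse

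$$\{s\in\mathbb C:|s|+|1-s|<1/v\},$$

with $\phi(0)=0$ and $\phi'(0)>0$. It has real Taylor coefficients and extends holomorphically across the unit circle $\mathbb T$. Define $\kappa(v)\in(0,1)$ by

$$\phi(\kappa(v))=1.\tag{6}$$

The map $s=(2+\zeta+\zeta^{-1})/4$ takes the annulus $1<|\zeta|<(1+\sqrt{1-v^2})/v$ onto the ellipse slit along $[0,1]$. Hence

$$\mu(\kappa(v))=\operatorname{artanh}\sqrt{1-v^2},\tag{7}$$

where $\mu(k)=\frac\pi2\mathbf K(\sqrt{1-k^2})/\mathbf K(k)$ is the modulus of the unit disc slit along $[0,k]$, and $\mathbf K$ is the complete elliptic integral of the first kind.

By [9, §II.2], $\mu(k)\mu(\sqrt{1-k^2})=\pi^2/4$, and $\log(4/k)-\mu(k)$ is positive and tends to $0$ with $k$. So $\kappa$, which is continuous and increasing, satisfies

$$\kappa(v)\sim2v\quad(v\to0),\qquad 1-\kappa(v)\sim8\exp\Big(-\frac{\pi^2}{2\sqrt{1-v^2}}\Big)\quad(v\to1).\tag{8}$$

**THEOREM 1.** *There is a separable real Banach space $X$ with the following property. Let $0<v<1$, $0<\gamma<\kappa(v)$, $r>0$ and $\varepsilon>0$, and let a randomized method with $x_0=0$ be given. Then there exist a Fréchet-differentiable $F\colon X\to X$, a zero $x^*$ of $F$ with $\|x^*\|=r$, and an invertible operator $A_*$ such that*

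$$\|A_*^{-1}-I\|\le v,\qquad\|A_*^{-1}F'(y)-I\|\le v\quad(y\in X),\tag{9}$$

*and, with probability at least $1-\varepsilon$,*

$$\|x_n-x^*\|\ge\gamma^n\|x_0-x^*\|\quad\text{and}\quad x^*\notin Z_n\qquad\text{for all }n\ge0.\tag{10}$$

*Proof.* In part (iii) we define a separable space $X_u$ for each rational $u\in(0,1)$, and $X$ is the $\ell^1$-sum of these spaces. Fix a rational $u<v$ with $\kappa:=\kappa(u)>\gamma$. Throughout this proof $\phi$ is the map belonging to $u$.

The plan is to find a slowly solvable linear equation all of whose truncations satisfy (5) with the same $A_*$. We then hide it along a branch of a tree, so that each step reveals only one more truncation.

(i) *The linear equation.* Let $H$ be the real Hilbert space of functions in $L^2(\mathbb T)$ with real Fourier coefficients. Write $\|\cdot\|_2$ for its norm, taken with normalized arc length. For $n\ge0$ let $V_n$ be the closed span of $\{z^j:j\ge-n\}$, and let $\Pi_n$ be the orthogonal projection onto $V_n$. Put $\Pi_\infty=I$.

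The function $(\phi(z)-1)/(z-\kappa)$ is holomorphic and zero-free on the closed disc. Let $W$ be its square root with $W(0)>0$, and define the equivalent norm

$$\|h\|_W=\|Wh\|_2.$$

Writing $s=\phi(z)$, define functions on $\mathbb T$ by

$$N=u\,\frac{\bar s}{|s|},\qquad E=u\,\frac{1-\bar s}{|1-s|}.$$

They act on $H$ by multiplication. Since $|s|+|1-s|=1/u$, we have $sN+(1-s)E=1$, that is,

$$N-E=(1-E)/\phi.\tag{11}$$

The key identity is

$$\|Eh+(N-E)\Pi_nh\|_W=u\|h\|_W\qquad(h\in H,\ 0\le n\le\infty).\tag{12}$$

It is clear for $n=\infty$. For finite $n$ put $h_1=\Pi_nh$ and $h_2=h-h_1$. As $|N|=|E|=u$,

$$u^2\|h\|_W^2-\|Nh_1+Eh_2\|_W^2=2\operatorname{Re}\int_{\mathbb T}(u^2-N\bar E)|W|^2h_1\bar h_2.\tag{13}$$

Now

$$(u^2-N\bar E)|1-s|=u^2\big(|1-s|+|s|-\bar s/|s|\big)=u(1-N).$$

So $(u^2-N\bar E)|W|^2=uf$, where $f=(1-N)/|z-\kappa|$. Expanding $(1-u|s|)^2=u^2|1-s|^2$ gives

$$s(1-N)^2=s-2u|s|+u^2\bar s=(1-u^2)(s-1).$$

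Since $|z-\kappa|^2=(z-\kappa)(1-\kappa z)/z$ on $\mathbb T$, we obtain

$$f^2=(1-u^2)\,W^2\cdot\frac z{\phi(z)}\cdot\frac1{1-\kappa z}.$$

The right side is holomorphic and zero-free on the closed disc. Being continuous on $\mathbb T$, $f$ is the boundary value of one of its holomorphic square roots. The product $h_1\bar h_2$ contains only positive powers of $z$. Hence the integral in (13) vanishes, which proves (12).

Next put

$$h^*=\frac{r\sqrt{1-\kappa^2}}{(z-\kappa)W},\qquad b=\Big(1-\frac1\phi\Big)h^*=r\sqrt{1-\kappa^2}\,\frac W\phi.$$

Then $b\in V_1$, and multiplication by $1/\phi$ maps $V_n$ into $V_{n+1}$. Moreover $WV_n=V_n$ and $(z-\kappa)^{-1}=\sum_{j\ge1}\kappa^{j-1}z^{-j}$. Therefore

$$\|h^*\|_W=r,\qquad\operatorname{dist}_W(h^*,V_n)=r\kappa^n\quad(n\ge0).\tag{14}$$

(ii) *A map that removes small tails.* Let $\Lambda=\max_{\mathbb T}|W|/\min_{\mathbb T}|W|$. Choose $\delta\in(0,1)$ with $u+2\delta\Lambda\le v$, and numbers $\varepsilon_n>0$ with $\prod_{n\ge0}(1+\varepsilon_n)\le1+\delta$. Put

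$$r_n=\min\{2^{-n},\|h^*-\Pi_nh^*\|_2\}>0.$$

Since $\int_0^{r_n}dt/t=\infty$, there are $\eta_n\in(0,r_n)$ and a smooth non-decreasing function $\theta_n$ such that $\theta_n=0$ on $[0,\eta_n]$, $\theta_n=1$ on $[r_n,\infty)$, and $t\theta_n'(t)\le\varepsilon_n$. Define smooth maps of $H$ by

$$g_n(h)=\Pi_nh+\theta_n(\|h-\Pi_nh\|_2)(h-\Pi_nh).$$

With $t=\theta_n(\|h-\Pi_nh\|_2)$ we have

$$g_n'(h)=tI+(1-t)\Pi_n+C,\qquad\|C\|_2\le\varepsilon_n,\quad\Pi_nC=0,\tag{15}$$

$$\|g_n(h+d)-g_n(h)-d\|_2\le(1-t+\varepsilon_n)\|d\|_2\qquad(d\in H).\tag{16}$$

Formula (15) follows by differentiation. For (16), let $y,y'$ be the components of $h,h+d$ in $\ker\Pi_n$, named so that $\|y'\|_2\le\|y\|_2$. Then $\theta_n(\|y\|_2)\ge t$. Also $\theta_n(\|y\|_2)y-\theta_n(\|y'\|_2)y'$ differs from $\theta_n(\|y\|_2)(y-y')$ by a vector of norm at most

$$\varepsilon_n\|y'\|_2\log(\|y\|_2/\|y'\|_2)\le\varepsilon_n\|y-y'\|_2.$$

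This gives (16).

By (15) the compositions $g_k\circ\dots\circ g_n$ are 2-Lipschitz for $\|\cdot\|_2$. Since $\|g_n(h)-h\|_2\le r_n$, the limits

$$\Gamma_k=\lim_{n\to\infty}g_k\circ\dots\circ g_n$$

exist uniformly, and $\Gamma_k$ tends to the identity as $k\to\infty$. Put $\Gamma=\Gamma_0$.

Every $g_j$ fixes $h^*$, so $\Gamma(h^*)=h^*$. For $j\ge n$, the map $g_j$ preserves $\Pi_nh$ and does not increase $\|h-\Pi_nh\|_2$. Also every $g_j$ maps $V_n$ into itself. Hence

$$\|h-\Pi_nh\|_2<\eta_n\quad\Longrightarrow\quad\Gamma(h)=\Gamma(\Pi_nh)\in V_n.\tag{17}$$

We show that $\Gamma$ is Fréchet-differentiable at every $h$. Let $t_j=\theta_j(\|(I-\Pi_j)\Gamma_{j+1}(h)\|_2)$. Let $L_k$ be the derivative of $g_0\circ\dots\circ g_{k-1}$ at $\Gamma_k(h)$, and put $d_k=\Gamma_k(h+d)-\Gamma_k(h)$. For fixed $k$,

$$\Gamma(h+d)-\Gamma(h)=L_kd+L_k(d_k-d)+o(\|d\|_2).\tag{18}$$

The vector $d_k-d$ lies in $\ker\Pi_k$ and has norm at most $3\|d\|_2$. By (15), the $j$th factor of $L_k$ maps $\ker\Pi_j$ into itself with norm at most $t_j+\varepsilon_j$, and these kernels grow as $j$ decreases. On the other hand, (16) gives $\|d_j-d_{j+1}\|_2\le2(1-t_j+\varepsilon_j)\|d\|_2$, and $d_j\to d$. Therefore $\|L_k(d_k-d)\|_2\le\rho_k\|d\|_2$ for all $d$, where

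$$\rho_k=\min\Big\{3\prod_{j<k}(t_j+\varepsilon_j),\ 4\sum_{j\ge k}(1-t_j+\varepsilon_j)\Big\}.$$

If $\sum(1-t_j)=\infty$ the first entry tends to $0$, and otherwise the second does. By (18), $\|L_k-L_l\|_2\le\rho_k+\rho_l$, and $\lim L_k$ is the Fréchet derivative of $\Gamma$ at $h$.

(iii) *The space.* A *node* is a non-empty finite sequence $a$ of positive integers, of length $|a|$. A *branch* is an infinite sequence $\omega$ of positive integers. We write $a\prec\omega$ if $a$ is an initial segment of $\omega$.

Let $X^0$ be the algebraic direct sum of $V_0$ and the vector space with basis $\{e_a\}$ indexed by the nodes. For each branch define a linear map $\iota_\omega\colon\bigcup_nV_n\to X^0$. It is the identity on $V_0$, and it sends $z^{-j}$ to $e_{(\omega_1,\dots,\omega_j)}$ for $j\ge1$. Put

$$\|x\|=\inf\Big\{\sum_i\|h_i\|_W:\ x=\sum_i\iota_{\omega^i}h_i\Big\},$$

the infimum being over finite sums. By this definition,

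$$\text{a seminorm }p\text{ with }p(\iota_\omega h)\le C\|h\|_W\text{ for all }\omega,h\text{ satisfies }p\le C\|\cdot\|.\tag{19}$$

Define linear maps $S,P_\omega\colon X^0\to H$, both equal to the identity on $V_0$, by

$$Se_a=z^{-|a|},\qquad P_\omega e_a=\begin{cases}z^{-|a|}&\text{if }a\prec\omega,\\0&\text{otherwise.}\end{cases}$$

Then

$$S\iota_{\omega'}=I,\qquad P_\omega\iota_{\omega'}=\Pi_k,\tag{20}$$

where $k\le\infty$ is the length of the longest common initial segment of $\omega$ and $\omega'$. By (19), $\|Sx\|_W\le\|x\|$ and $\|P_\omega x\|_W\le\Lambda\|x\|$. The maps $P_\omega$ separate points, so $\|\cdot\|$ is a norm.

Let $X_u$ be the completion of $X^0$; it is separable and depends only on $u$. Each $\iota_\omega$ extends to an isometry of $(H,\|\cdot\|_W)$ into $X_u$.

For a node $a$ of length $n+1$, let $S_a$ agree with $S$ on those $e_{a'}$ for which $a'$ equals or extends $a$. Let it vanish on the other basis vectors and on $V_0$. Define seminorms

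$$p_a(x)=\operatorname{dist}_W(S_ax,V_n),\qquad q_a(x)=\sup_{\omega\succ a}\|(I-\Pi_n)P_\omega x\|_2.$$

The operator $S_a\iota_\omega$ equals $I-\Pi_n$ if $a\prec\omega$, and $0$ otherwise. So (19) and (20) give $p_a\le\|\cdot\|$ and $q_a\le\|\cdot\|/\min_{\mathbb T}|W|$.

We extend $S,P_\omega,p_a,q_a$ to $X_u$ by continuity, and to $X$ through the coordinate projection onto $X_u$. At a given point of $X^0$, both seminorms vanish for all but finitely many $a$ of a given length. By density and the uniform bounds,

$$p_{(a_1,\dots,a_n,i)}\to0\ \text{ and }\ q_{(a_1,\dots,a_n,i)}\to0\quad(i\to\infty),\ \text{ uniformly on compact subsets of }X.\tag{21}$$

(iv) *The operators.* For each branch put

$$F_\omega(x)=x-\iota_\omega\big[\Gamma(P_\omega x)/\phi+b\big],\qquad x^*_\omega=\iota_\omega h^*,\qquad B_\omega=I-\iota_\omega ES.$$

Then $F_\omega$ is Fréchet-differentiable on $X$, $F_\omega(x_\omega^*)=0$, $\|x_\omega^*\|=r$ and $\|B_\omega-I\|\le u$. By (11),

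$$x-B_\omega F_\omega(x)=\iota_\omega\big[ESx+(N-E)\Gamma(P_\omega x)+(1-E)b\big].\tag{22}$$

We claim that this map is $v$-Lipschitz. It suffices to prove this with $\Gamma$ replaced by $g_0\circ\dots\circ g_n$.

By (15) and $\Pi_i\Pi_j=\Pi_{\min(i,j)}$, the derivative of that composition at any point has the form $\Theta+C$. Here $\Theta$ is a convex combination of the $\Pi_j$ $(j\le\infty)$ and $\|C\|_2\le\delta$. By (20), the derivative of the right side of (22) then sends $\iota_{\omega'}h$ to

$$\iota_\omega\big[Eh+(N-E)\Theta\Pi_kh+(N-E)C\Pi_kh\big].$$

The operator $\Theta\Pi_k$ is again a convex combination of the $\Pi_j$. By (12), this vector has norm at most $(u+2\delta\Lambda)\|h\|_W\le v\|h\|_W$. The claim follows from (19). Thus (9) holds for $F_\omega$ with $A_*=B_\omega^{-1}$.

Let $|a|=n+1$ and $a\prec\omega$. If $q_a(x)<\eta_n$, then (17) gives

$$F_\omega(x)=x-\iota_\omega\big[\Gamma(\Pi_nP_\omega x)/\phi+b\big],$$

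and the bracket lies in $V_{n+1}$. The right side depends on $\omega$ only through $a$. Hence

$$\text{all }F_\omega\text{ with }\omega\succ a\text{ coincide on the open set }\{q_a<\eta_n\}.\tag{23}$$

This set does not contain $x^*_\omega$, since $q_a(x^*_\omega)\ge r_n$. Also, by (14),

$$\|x-x^*_\omega\|\ge p_a(x^*_\omega)-p_a(x)=r\kappa^n-p_a(x)\qquad(x\in X).\tag{24}$$

(v) *Choice of the branch.* Suppose that $\omega_1,\dots,\omega_n$ have been chosen, where $n\ge0$. Run the method on the operator belonging to the branch $(\omega_1,\dots,\omega_n,1,1,\dots)$. Let $\tilde x_n,\tilde Z_n$ be its random choices at step $n$.

By (21) we can choose $\omega_{n+1}$ so large that, for $a=(\omega_1,\dots,\omega_{n+1})$, the event

$$\mathcal G_n=\Big\{\max_{\tilde Z_n}q_a<\eta_n,\quad p_a(\tilde x_n)\le r(\kappa^n-\gamma^n)\Big\}$$

has probability at least $1-\varepsilon2^{-n-1}$. For $n=0$ the second condition holds because $\tilde x_0=0$. This defines a non-random branch $\omega$.

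Fix a seed in $\bigcap_n\mathcal G_n$, an event of probability at least $1-\varepsilon$. We claim that for every branch beginning with $\omega_1,\dots,\omega_n$, the method makes the choices $\tilde x_j,\tilde Z_j$ at all steps $j\le n$.

This is trivial for $n=0$. If it holds for $n$, then by (23) all branches beginning with $\omega_1,\dots,\omega_{n+1}$ return the same data on $\tilde Z_0,\dots,\tilde Z_n$. They therefore lead to the same choice at step $n+1$, namely $\tilde x_{n+1},\tilde Z_{n+1}$. This proves the claim.

Now take $F=F_\omega$. Then (10) follows from (24) and the sentence preceding it. ∎

**REMARK 1.** (a) For the operator of Theorem 1, the constant choice $A(x)=A_*$ satisfies the hypotheses of both theorems of [1]. All majorizing functions vanish, and the constants there are $v_0=\alpha_0=v$ and $\bar v_0=\beta_0=0$. Iteration (2) then contracts with factor $v$. The whole difficulty lies in not knowing $A_*$.

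(b) A bound of the same kind holds when the method also receives $A$ on each $Z_n$. Let $0<\alpha_0<1$ and $\beta_0\ge\alpha_0$. Apply Theorem 1, with $v=\alpha_0/(2-\alpha_0)$, to the method obtained by answering every request for $A$ with $I$. Define

$$A(x)=I\quad(x\ne x^*),\qquad A(x^*)=(1+v)A_*.$$

By (9), the left sides of (3) and (4) are at most $2v/(1+v)=\alpha_0$. On the event (10) the answers given were correct, because $x^*\notin Z_n$.

So under (3) and (4) with $\beta_0\ge\alpha_0$, whatever $\alpha,\alpha_1,\beta$ are, no randomized method using $F$, $F'$ and $A$ can guarantee in all Banach spaces a factor below

$$\kappa\big(\alpha_0/(2-\alpha_0)\big).\tag{25}$$

By (8), the ratio $\alpha_0/(1-\beta_0)$ of [1] is therefore optimal to first order as $\alpha_0=\beta_0\to0$.

(c) The closest lower bounds that we know are those of Nemirovsky [10] for linear equations accessed through matrix-vector products, and those of Park and Ryu [11] and Jang and Ryu [7] for fixed-point problems. The last paper allows deterministic methods to use higher derivatives. For a contraction, however, (5) holds with the known operator $A_*=I$, and no exponential cost can arise.

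Convergence factors given by conformal maps are classical for linear problems [3]. Such problems give no lower bound here, because one value of $F'$ solves them. Identity (12) is what removes this obstacle without loss in the factor.

Making a function insensitive to small undiscovered coordinates is a standard device against randomized methods [2], [13]. Norms built from the branches of a tree go back to James [6].

## 3. Local convergence analysis

We now give two methods that use neither $A$ nor condition (4). Assume (5) with $0<v<1$ and $F(x^*)=0$. For $x_0\in\bar U(x^*,R)$ put

$$G=F'(x_0)^{-1}F,\qquad B=A_*^{-1}F'(x_0),\qquad\|y\|_B=\|By\|,\qquad K=\frac{1+v}{1-v}.$$

The methods can evaluate $G$, but they do not know $B$. We have $\|B-I\|\le v$, and $BG-I$ is $v$-Lipschitz on $\bar U(x^*,R)$. On this ball, therefore,

$$(1-v)\|y-x^*\|\le\|G(y)\|_B\le(1+v)\|y-x^*\|,\qquad K^{-1}\|y-x^*\|\le\|G(y)\|\le K\|y-x^*\|.\tag{26}$$

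The first method shows that $\kappa(v)$ in Theorem 1 cannot be increased.

**THEOREM 2.** *Let $0<v<1$ and $\kappa(v)<\gamma<1$. There are a constant $C=C(v,\gamma)$ and a deterministic method, using $F'(x_0)$ and one value of $F$ per step, with the following property. In any Banach spaces, if $F(x^*)=0$, (5) holds and $\|x_0-x^*\|\le R/C$, then the method is well defined, remains in $\bar U(x^*,R)$ and satisfies*

$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le\gamma.\tag{27}$$

*Proof.* (i) *A step that always reduces the residual.* Let $m=\lceil10v/(1-v)\rceil$ and $G_j=(1-j/m)I+(j/m)G$ for $0\le j\le m$. The map $BG_j-I$ is $v$-Lipschitz, and $B(G_{j+1}-G_j)$ is $(2v/m)$-Lipschitz. Hence

$$\|(G_{j+1}-G_j)(x')-(G_{j+1}-G_j)(x)\|_B\le\tfrac15\|G_j(x')-G_j(x)\|_B.\tag{28}$$

We construct procedures $M_j(x,y)$. Given $G(x)$, they use $2^j$ evaluations and return a point $x'$, together with $G(x')$, such that

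$$\|G_j(x')-G_j(x)-y\|_B\le\tfrac14\|y\|_B.\tag{29}$$

They stay in $\bar U(x,(3/2)^j\|y\|_B/(1-v))$, which we assume to lie in $\bar U(x^*,R)$.

Take $M_0(x,y)=x+y$. Given $M_j$, put

$$x'=M_j(x,y),\qquad y'=y-G_{j+1}(x')+G_{j+1}(x),\qquad M_{j+1}(x,y)=M_j(x',y').$$

By (28) and (29),

$$\|y'\|_B\le\big(\tfrac14+\tfrac15\cdot\tfrac54\big)\|y\|_B=\tfrac12\|y\|_B.$$

The same estimate for the second call gives (29) for $j+1$. The count of evaluations and the bound on the ball follow too. In particular, $x\mapsto M_m(x,-G(x))$ divides $\|G\|_B$ by at least $4$.

(ii) *A step that is eventually fast.* Write $s(z)=\phi(\kappa(v)z)=\sum_{j\ge1}c_jz^j$, with $\phi$ belonging to $v$. From a point $y_0$ compute

$$y_k=y_0+\sum_{j=1}^kc_j\,[y_{k-j}-G(y_{k-j})-y_0]\qquad(1\le k\le l).\tag{30}$$

By (26) these points lie within $C_l\|y_0-x^*\|$ of $x^*$, where $C_l$ depends only on $v$ and $l$, provided this radius is at most $R$.

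Let $T=G'(x^*)$. Differentiability at $x^*$ and induction give

$$y_k-x^*=Q_k(y_0-x^*)+o(\|y_0-x^*\|),$$

where $Q_0=I$ and $Q_k=I+\sum_{j=1}^kc_j[(I-T)Q_{k-j}-I]$. Thus

$$\sum_{k\ge0}Q_kz^k=\frac{1-s(z)}{1-z}\,[(1-s(z))I+s(z)T]^{-1}.\tag{31}$$

We complexify $X$ with the norm $\sup_t\|x\cos t-y\sin t\|$ for $x+iy$, which preserves the norms of real operators. For $|z|<1/\kappa(v)$,

$$\|B[(1-s)I+sT]-I\|\le v(|1-s|+|s|)<1.$$

Since $s(1)=1$, the right side of (31) is holomorphic in this disc. Fix $\gamma_1\in(\kappa(v),\gamma)$. Cauchy's estimates give $\|Q_k\|\le C'\gamma_1^k$, with $C'$ depending only on $v$ and $\gamma_1$. Choose $l$ so that

$$2K^3C'\gamma_1^l\le\gamma^{\,l+2^m}.\tag{32}$$

(iii) *The method.* A cycle starting at $y_0$ first computes $y_l$. It keeps $y_l$ if $K\|G(y_l)\|\le\|G(y_0)\|$, and returns to $y_0$ otherwise. It then applies the step from (i). A cycle uses $l+2^m$ evaluations, and $x_n$ is the output of the last completed cycle.

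Keeping $y_l$ cannot increase $\|G\|_B$, so every cycle divides $\|G\|_B$ by at least $4$. By (26) and induction, all points remain in $\bar U(x^*,R)$ if $C(v,\gamma)$ is large enough, and $x_n\to x^*$.

From some cycle on, therefore, $\|y_l-x^*\|\le2C'\gamma_1^l\|y_0-x^*\|$. By (26) and (32), the point $y_l$ is then kept, and the cycle multiplies $\|G\|_B$ by at most $\gamma^{l+2^m}$. This proves (27). ∎

The second method shows that the choice of space in Theorem 1 matters. We use Pisier's theorem [12]: a superreflexive space has an equivalent norm whose modulus of smoothness is $O(t^q)$ for some $q\in(1,2]$. This applies to a uniformly convex space and to its dual.

**THEOREM 3.** *Let $X$ be separable and uniformly convex. There are constants $C,p$, depending only on $X$, and for each $v\in(0,1)$ a randomized method with the following property. Suppose that $F(x^*)=0$, (5) holds, $\|x_0-x^*\|\le(1-v)^2R/C$ and $0<\varepsilon<1/2$. Then the method finds a point $x$ with $\|x-x^*\|\le\varepsilon\|x_0-x^*\|$, and the expected number of its evaluations of $F$ and $F'$ at single points is at most*

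$$C(1-v)^{-p}\log(1/\varepsilon).\tag{33}$$

*Proof.* By Pisier's theorem there are equivalent uniformly smooth norms on $X$ and on $X^*$, and constants $c\ge1$, $q\in(1,2]$, such that in both spaces

$$|x+y|\le|x|+\langle j(x),y\rangle+c|x|(|y|/|x|)^q\qquad(x\ne0).\tag{34}$$

Here $|\cdot|$ denotes either norm and $j(x)$ is the norming functional of $x$. The two norms need not be dual to each other. By reflexivity, $j(g)\in X$ for $g\in X^*$.

The convex set $\mathcal C=\{T:\|BT-I\|\le v\}$ contains $I$ and all $G'(y)$, $y\in\bar U(x^*,R)$. Its members satisfy $\|T\|,\|T^{-1}\|\le K$. So for some $L\ge1$, equal to $K$ times a constant depending only on $X$,

$$L^{-1}\le|T^*j(x)|\le L,\qquad|Tj(g)|\le L\qquad(T\in\mathcal C,\ 0\ne x\in X,\ 0\ne g\in X^*).\tag{35}$$

Define $\tau\in(0,1)$ by $c(2L^2)^q\tau^{q-1}=1/4$.

Let $x$ be the current point, with $G(x)\ne0$. Put $\ell=j(G(x))$ and start with $g=\ell$. A *trial* computes $x'=x-\tau|G(x)|\,j(g)$ and tests whether

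$$\langle\ell,G(x)-G(x')\rangle\ge\tfrac12\tau|G(x)|\,|g|.\tag{36}$$

If (36) holds, $x'$ becomes the current point. If it fails, we draw $y$ uniformly from the segment $[x,x']$, replace $g$ by

$$g^+=(1-\tau)g+\tau G'(y)^*\ell,$$

and make another trial. The vector $g^+$ is measurable because it is weakly measurable and $X^*$ is separable. By convexity, $g$ always has the form $T^*\ell$ with $T\in\mathcal C$, so $L^{-1}\le|g|\le L$.

After a success, (34)–(36) give

$$|G(x')|\le\Big(1-\frac\tau{2L}+c(L\tau)^q\Big)|G(x)|\le\Big(1-\frac\tau{4L}\Big)|G(x)|.\tag{37}$$

After a failure, integration along the segment gives

$$\mathbb E\,\langle G'(y)^*\ell,j(g)\rangle=\frac{\langle\ell,G(x)-G(x')\rangle}{\tau|G(x)|}<\frac{|g|}2.$$

Hence, by (34) and (35),

$$\mathbb E|g^+|\le\big(1-\tau/2+c(2L^2\tau)^q\big)|g|=(1-\tau/4)|g|.$$

Since $|g|$ stays in $[L^{-1},L]$, the probability of $k$ consecutive failures is at most $L^2(1-\tau/4)^k$. The expected number of trials per success is therefore at most $4L^2/\tau$, and each trial uses at most two evaluations.

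By (26) and (37), all points stay within $C_1K^2\|x_0-x^*\|$ of $x^*$, and

$$\big\lceil(4L/\tau)\log(C_1K^2/\varepsilon)\big\rceil$$

successes give the required accuracy. Here $C_1$ depends only on $X$. As $L$ and $1/\tau$ are bounded by constant multiples of powers of $1/(1-v)$, we obtain (33). ∎

**REMARK 2.** (a) Assume (3) with $0<\alpha_0<1$. Shrinking $R$ makes $v$ in (5) as close to $\alpha_0$ as we wish. By Theorems 1 and 2 and Remark 1(a), $\kappa(\alpha_0)$ is then the infimum of the asymptotic factors that methods not given $A$ can guarantee locally in all Banach spaces. The infimum is the same for deterministic and randomized methods.

In particular, the restriction $\alpha_0+\beta_0<1$ can be replaced by $\alpha_0<1$ if the iteration is changed. When $A$ is supplied and $\beta_0\ge\alpha_0$, the best factor $\gamma^*$ lies between (25) and $\kappa(\alpha_0)$. By (8), as $\alpha_0\to1$,

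$$\frac{\pi^2}4-o(1)\le\sqrt{1-\alpha_0}\,\log\frac1{1-\gamma^*}\le\frac{\pi^2}{2\sqrt2}+o(1).$$

(b) Part (i) of the proof of Theorem 2 is a discrete form of the method of continuity. Iteration (30) is a semi-iterative method of the kind studied in [3], and applied to nonlinear equations in [5].

The method of Theorem 3 adapts the descent of Goldstein [4], in the randomized form due to Zhang, Lin, Jegelka, Sra and Jadbabaie [15]. That randomization can be essential in nonsmooth Euclidean optimization is shown in [8]. Theorem 1 shows that for equation (1) under (5), its benefit can disappear entirely in a Banach space.

(c) Three questions are left open. We have not found $\gamma^*$ exactly. We do not know whether Theorem 1 holds in $C[0,1]$ or $L^1$. Finally, (27) is asymptotic: the bound that our proof gives uniformly in $F$ is $\exp(O((1-v)^{-1}))$ evaluations per digit, against the lower bound $\exp(c(1-v)^{-1/2})$.

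(d) Let $v=0.99$. If $A_*$ is known, iteration (2) halves the error in $69$ steps. By (7),

$$1-\kappa(v)<16\exp\Big(-\frac{\pi^2}{2\operatorname{artanh}\sqrt{1-v^2}}\Big)<1.4\cdot10^{-14}.$$

So for every randomized method not given $A_*$ there is an equation satisfying (5) on which, with probability at least $0.99$, the error is still not halved after $10^{13}$ steps.
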